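# Limits of Review Aggregation in a Repeated Non-atomic Routing Game with Partial Signaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the repeated routing game of Zhu and Savla, agents disobey route recommendations at a rate set by one rating that aggregates everybody's regret. Under an obedient signal, disobedience vanishes. We determine how far this extends when agents form groups, for example by destination, and each group receives its own recommendations and reacts to its own non-negative linear combination of the groups' regrets. Convergence holds for all networks and obedient signals in exactly two cases. Either the groups form disjoint pools, with sensitivities proportional to review weights, or there are two such pools and their cross weights satisfy an explicit inequality. Every other combination fails with positive probability, from every initial condition, on two parallel links under a strictly obedient signal. The latencies in these examples are increasing polynomials, with no restriction on the degree or on the signs of the higher coefficients. In particular, fully pooled ratings and fully separate ratings always converge, whereas every strict blend of the two can oscillate forever once there are three groups.

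## I. Introduction

A navigation service can steer traffic only if drivers follow its advice, and drivers judge that advice partly by ratings compiled from the reviews of others. Since drivers make different trips, the service has to decide whose reviews enter the rating shown to whom. It can show one rating to everybody, keep one rating per destination, or blend the two.

Zhu and Savla [1] analyze the first option on parallel links with polynomial latencies. A planner observes an i.i.d. state and privately recommends routes to a fraction of the agents. These agents disobey in proportion to their aggregate time-averaged regret, in the spirit of regret matching [2]. The other agents best respond to a forecast. The main theorem of [1] is that, under an obedient signal, the flows almost surely approach the induced Bayes correlated equilibrium [3]. The experiments in [4] support the dependence of obedience on a displayed rating. Networks with multiple destinations are proposed in [1] as future work.

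We let the agents form groups, and let a non-negative matrix $W$ specify the weight that each group gives to the reviews of each group. Our main result characterizes the matrices for which obedient signals are always obeyed in the limit. For every other matrix we construct counterexamples on parallel links. They use group-specific recommendations, and they stay within the latency class and the normalization of [1].

Two consequences show how little room there is. First, convergence can fail when all agents see the rating of [1] but two groups react to it with different sensitivities, however close. Second, with three or more groups it can fail under any strict blend of a group's own rating with the overall rating. In the second case full obedience is the only rest point, and the failure is a perpetual oscillation.

The closest idea in earlier work is the *integrability* condition on the map from regrets to choices, used by Hart and Mas-Colell [5] for regret-based strategies and by Hofbauer and Sandholm [6] for stable games. Appendix A discusses this connection. Non-convergence in routing games is known for multiplicative weights with a non-vanishing step size [7], and for best-response dynamics of finitely many users with unequal speeds or user-specific delays [8]. In our examples the agents are non-atomic, the latencies are common to all, and every group averages its regret with the same vanishing step size. Class-specific trust is also modeled in [9], under misinformation and with a different update rule. We are not aware of an earlier counterexample or characterization for review aggregation in the model of [1].

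Section II sets up the model. Section III states the results, Section IV applies them to specific rating rules, and Section V concludes. Proofs are deferred to the Appendix.

We use the following notation. We write $[n]=\{1,\dots,n\}$, $\mathbf 1$ for the all-ones vector, $e_i$ for a standard basis vector, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced matrix norm. Vector inequalities and the positive part $[\cdot]^+$ are entrywise. The symbol $\mathbb E$ denotes expectation over the state.

## II. Model

### A. Non-atomic Routing Game with Several Groups

A network has $n$ links. The state $\omega$ lies in a finite set $\Omega$ and has a publicly known prior with full support. Each latency function $\ell_{\omega,i}$ is non-negative, non-decreasing and continuously differentiable on $[0,1]$.

There are $G$ groups. Group $g$ has a finite set of at least two routes, with link-route incidence matrix $Z^g$. It contains a mass $w_g>0$ of participating agents (P-agents) and a non-negative mass of non-participating agents (B-agents). The total mass is one, and $\nu=\sum_g w_g$. A *signal* specifies, for each $g$ and $\omega$, a recommended route flow $\pi^g_\omega$ of mass $w_g$.

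An agent of group $g$ who disobeys recommendation $p$ takes route $q$ with probability $P^g_{pq}$, where $P^g$ is row-stochastic with zero diagonal. Suppose that a fraction $\theta_g$ of the P-agents in group $g$ disobeys and that the B-agents use route flows $y=(y^g)_g$. The link flows are then

$$f_\omega(\theta,y)=\sum_g Z^g(\pi^g_\omega+y^g)+D_\omega\theta,$$

where column $g$ of $D_\omega$ is $Z^g((P^g)^T-I)\pi^g_\omega$.

Let $Y(\theta)$ be the set of equilibrium responses of the B-agents, that is, the feasible $y$ with

$$\mathbb E\big[\ell_\omega(f_\omega(\theta,y))\big]\cdot\sum_g Z^g(\tilde y^g-y^g)\ge0\quad\text{for all feasible }\tilde y.\tag{1}$$

This set is non-empty because the feasible set is compact and convex.

The signal is *obedient* if, for some $y\in Y(0)$, the route latencies $c^g_\omega=(Z^g)^T\ell_\omega(f_\omega(0,y))$ satisfy

$$\mathbb E\big[\pi^g_{\omega,p}(c^g_{\omega,p}-c^g_{\omega,q})\big]\le0\quad\text{for all }g\text{ and all }p\ne q.\tag{2}$$

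It is *strictly obedient* if all these inequalities are strict. We call $f_\omega(0,y)$ the *equilibrium flows* of the signal.

### B. Repeated Game Setting

The states $\omega(k)$ are i.i.d., and the link flow in round $k$ is $f(k)=f_{\omega(k)}(\theta(k),y(k))$.

*1) Route choice model for P-agents:* As in [1], the regret of group $g$ in a round is the total latency of its recommended routes minus that of the alternatives prescribed by $P^g$. The vector of these regrets and its running average are

$$u(k)=-D_{\omega(k)}^T\,\ell_{\omega(k)}(f(k)),\qquad r(k+1)=\frac{k\,r(k)+u(k)}{k+1}.\tag{3}$$

An *aggregator* is a non-negative $G\times G$ matrix $W$ with no zero row, scaled so that $Ww\le\mathbf 1$. The disobedient fractions are

$$\theta(k)=\frac{[Wr(k)]^+}{m_{\max}},\qquad m_{\max}\ge\Lambda:=\sum_{i\in[n]}\max_\omega\ell_{\omega,i}(1),\tag{4}$$

with $m_{\max}>0$. The initial condition lies in the box $\mathcal B=\{r:|r_g|\le w_gm_{\max}\text{ for all }g\}$. Since $|u_g(k)|\le w_g\Lambda$, we always have $r(k)\in\mathcal B$ and $\theta(k)\in[0,1]^G$.

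*2) Route choice model for B-agents:* Before the state is drawn, the B-agents select some $y(k)\in Y(\hat\theta(k))$. Their forecast starts from $\hat\theta(1)\in[0,1]^G$ and follows

$$\hat\theta(k+1)=\hat\theta(k)+\beta(k+1)\big(\theta(k)-\hat\theta(k)\big),\qquad 0<\beta_{\min}\le\beta(k)\le1.\tag{5}$$

**Remark 1.** The model of [1] is the case of parallel links, $G=1$ and $W=1/\nu$. It uses non-decreasing polynomials $\sum_d\alpha_{d,\omega,i}f^d$ with $\alpha_{0,\omega,i},\alpha_{1,\omega,i}\ge0$, and the lower bound $\sum_{i,d}\max_\omega\alpha_{d,\omega,i}$ for $m_{\max}$. This bound equals $\Lambda$ when only the constant terms depend on the state, as they do in Theorem 1.

Fix the masses. We call $W$ **reliable** if $\theta(k)\to0$ almost surely in every instance of this model with an obedient signal, from every initial condition.

## III. Convergence Analysis and Discussion

We begin with the mean regret produced by a given level of disobedience.

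**Lemma 1.** *The latencies $\ell_\omega(f_\omega(\theta,y))$ are the same for all $y\in Y(\theta)$. Define*

$$F(\theta)=-\mathbb E\big[D_\omega^T\ell_\omega(f_\omega(\theta,y))\big],\qquad y\in Y(\theta).$$

*There is $c>0$ such that, on $[0,1]^G$,*

$$(F(\theta)-F(\theta'))\cdot(\theta-\theta')\le-c\,|F(\theta)-F(\theta')|^2.\tag{6}$$

*In particular, $F$ is Lipschitz. If the signal is obedient, then $F(0)\le0$.*

A *merging matrix* is a non-negative $G\times K$ matrix $Q$ with exactly one positive entry in each row and no zero column. It sorts the groups into $K$ weighted pools. The next lemma describes the aggregators for which disobedience is never negatively correlated with regret.

**Lemma 2.** *An aggregator satisfies*

$$v\cdot[Wv]^+\ge0\quad\text{for all }v\in\mathbb R^G\tag{S}$$

*if and only if $W=QVQ^T$, where $Q$ is a merging matrix, $V\ge0$ is invertible, $V^{-1}$ has non-positive off-diagonal entries, and $V+V^T$ is positive semidefinite.*

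Reliability will require more than (S). Let $W=QVQ^T$ with $Q$ a merging matrix and $V\ge0$. We say that $W$ is of

- **type I** if $V$ is diagonal;
- **type II** if $V$ is $2\times2$ and $(V_{12}+V_{21})^2\le4V_{11}V_{22}$.

**Proposition 1.** *Aggregators of type I or II are reliable. If the latencies are strictly increasing, then under an obedient signal the total link flows also approach the equilibrium flows almost surely.*

The counterexamples are built in three steps. We first design a regret map that keeps disobedience alive, then show that this behavior survives perturbation, and finally realize the map by a routing game.

A *ridge map* is a finite sum

$$\Psi(\theta)=-\sum_{j=1}^Ja_j\,\varphi_j(a_j\cdot\theta),\tag{7}$$

where $a_j\in\mathbb R^G$ and the *profiles* $\varphi_j:\mathbb R\to\mathbb R$ are continuous and non-decreasing. It is *regular* if, for every $j$, $a_j\cdot\mathbf 1\neq0$ and $\varphi_j$ is constant near $+\infty$ and near $-\infty$. On a compact set, any ridge map is a uniform limit of regular ones: perturb the $a_j$ and freeze each profile outside a large interval.

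For a locally Lipschitz map $H:\mathbb R^G\to\mathbb R^G$, consider

$$\dot r=H([Wr]^+)-r.\tag{8}$$

A *trap* for $H$ is a pair of non-empty compact sets $(\mathcal C,\mathcal N)$ with two properties. First, $[Wr]^+\ne0$ on $\mathcal N$. Second, for some $T>0$, every solution of (8) from $\mathcal C$ stays in $\operatorname{int}\mathcal N$ during $[0,T]$ and lies in $\operatorname{int}\mathcal C$ at time $T$.

**Lemma 3.** *If $W$ is of neither type, then some $H$ has a trap $(\mathcal C,\mathcal N)$ with the following property. For every $\varepsilon>0$ there is a ridge map $\Psi$ with $\Psi(0)<0$ and*

$$|\Psi([Wr]^+)-H([Wr]^+)|\le\varepsilon\quad\text{for all }r\in\mathcal N.$$

**Lemma 4.** *For every trap there is $\varepsilon>0$ such that the following holds. Let $k_0\ge1/\varepsilon$ and $r(k_0)\in\mathcal C$, and for $k\ge k_0$ let*

$$r(k+1)=r(k)+\frac{H([Wr(k)]^+)-r(k)+\gamma(k)+\zeta(k)}{k+1}.$$

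*Suppose that $|\gamma(k)|\le\varepsilon$ whenever $r(k)\in\mathcal N$, and that $\big|\sum_{j=k_0}^k\zeta(j)/(j+1)\big|\le\varepsilon$ for all $k\ge k_0$. Then $r(k)\in\mathcal N$ for all $k\ge k_0$.*

Call an instance *simple* if its links are parallel, its signal is strictly obedient, and its latencies are positive and have the form $\ell_{\omega,i}(f)=\alpha_{\omega,i}+L(f)$ for a single polynomial $L$ with $L'>0$ on $[0,1]$. Thus the links differ only in their random free-flow times.

**Lemma 5.** *Let (7) be regular with $\Psi(0)<0$. There is a constant $C_1$ such that the following holds for all $\varepsilon,C_0>0$, all $\Lambda_0\in(0,1]$, and all sufficiently small $\delta>0$. There are two simple instances with $m_{\max}=1$ and $\Lambda=\Lambda_0$. In both, $u(k)=\delta\,\bar u_{\omega(k)}(\theta(k))$ regardless of the forecast, where $\bar u_\omega$ is continuous and $|\bar u_\omega|\le C_1$. Moreover:*

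*(a) The first instance has two links and $2J$ equally likely states $(j,\pm)$. For $|\theta|\le\delta C_0$,*

$$|\bar u_{(j,\pm)}(\theta)+Ja_j\varphi_j(a_j\cdot\theta/\delta)|\le\varepsilon.$$

*(b) The second instance has $2J$ links, and $\bar u_\omega=\bar u$ does not depend on $\omega$. For $|\theta|\le\delta C_0$,*

$$|\bar u(\theta)-\Psi(\theta/\delta)|\le\varepsilon.$$

These lemmas yield the main result.

**Theorem 1.** *An aggregator is reliable if and only if it is of type I or II. If it is of neither type, then for every prescribed ratio $m_{\max}/\Lambda\ge1$ both of the following exist.*

*(a) A simple instance with two links in which, from every initial condition, $\liminf_k|\theta(k)|>0$ with positive probability.*

*(b) A simple instance with finitely many links in which $\liminf_k|\theta(k)|>0$ for all $r(1)$ in a non-empty open subset of $\mathcal B$, all $\hat\theta(1)$, and all state sequences.*

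*Almost surely on these events, the total link flows do not approach the equilibrium flows.*

Convergence can fail in two ways, and (S) separates them. Call $\theta\in[0,1]^G$ a *rest point* if $\theta=[WF(\theta)]^+/m_{\max}$.

**Theorem 2.** *Condition (S) holds if and only if $\theta=0$ is the only rest point in every instance with an obedient signal. If (S) holds but $W$ is of neither type, then almost surely on the events in Theorem 1 the sequence $\theta(k)$ has no limit.*

**Remark 2.**

1. The groups in Theorem 1 can be given distinct destinations by appending a private zero-latency link for each group.
2. We do not bound the degree of $L$, and its higher coefficients may have either sign. The probability in (a) and the level of disobedience may be small. Proposition 2 below obtains large disobedience under a different normalization.
3. The instance depends on the prescribed ratio $m_{\max}/\Lambda$. The theorem says that no safety factor chosen in advance restores reliability.

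## IV. Examples

*One rating, unequal sensitivities.* Let $W=\sigma\mathbf 1^T/\nu$ with $\sigma\in(0,1]^G$. All agents see the rating of [1], but group $g$ has inertia $m_{\max}/\sigma_g$. A rank-one aggregator of type I or II is symmetric (see Appendix E). Hence **$W$ is reliable if and only if all $\sigma_g$ are equal.**

The mechanism is visible in a small non-polynomial example. Take one state, two links, $w=(\frac12,\frac12)$, $\sigma=(1,\frac14)$ and $m_{\max}=\Lambda=1$. Let $\ell_2\equiv0$, and let $\ell_1$ rise smoothly from $0$ on $[0,\frac58]$ to $1$ on $[\frac{41}{64},1]$. Recommend $\pi^1=(\frac18,\frac38)$ and $\pi^2=(\frac12,0)$. Under obedience both latencies vanish, so the signal is obedient.

With $m=r_1+r_2$, we have

$$f_1=\tfrac58+\tfrac18[m]^+,\qquad u_1+u_2=\tfrac14\ell_1(f_1).$$

If $m(1)\ge\frac18$, then $\ell_1=1$ in every round and $m(k)\to\frac14$. The complaints of group 2 drive group 1 onto the congested link, which sustains the complaints. Total latency tends to $\frac{21}{32}$ instead of $0$.

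*Blended ratings.* Let each group put weight $1-\lambda$ on its own per-capita regret and weight $\lambda$ on the overall per-capita regret:

$$W_\lambda=(1-\lambda)\operatorname{diag}(w)^{-1}+\frac\lambda\nu\mathbf 1\mathbf 1^T.$$

Both $W_0$ and $W_1$ are of type I. For $0<\lambda<1$, the matrix $W_\lambda$ is positive definite, and

$$W_\lambda^{-1}=\frac1{1-\lambda}\Big(\operatorname{diag}(w)-\frac\lambda\nu ww^T\Big).$$

So (S) holds by Lemma 2. Full rank forces $K=G$ in any factorization $QVQ^T$, and then $V$ is not diagonal for $G\ge2$. Hence **$W_\lambda$ is reliable if and only if $\lambda\in\{0,1\}$ or $G\le2$.** In all other cases Theorem 2 gives perpetual oscillation.

If $\theta\le\mathbf 1$ is enforced by truncation rather than by a large $m_{\max}$, the failure can be severe even for convex latencies.

**Proposition 2.** *Let $G\ge3$ and $\lambda,\eta\in(0,1)$. Replace (4) by $\theta(k)=\min\{\mathbf 1,[W_\lambda r(k)]^+\}$, with no bound on $\Lambda$. There is a two-link instance with a strictly obedient signal and convex increasing polynomial latencies in which, from every initial condition, with positive probability $\theta_1(k),\theta_2(k)\ge1-\eta$ for all large $k$.*

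## V. Conclusion

We characterized the non-negative linear review aggregators to which the convergence theorem of [1] extends. Reviews can be pooled or kept apart, and two pools can be blended within an explicit limit. Any other rule can defeat a strictly obedient signal on two parallel links, even when it creates no spurious rest point.

Under the normalization (4), our constructions use steep latency functions. It remains open how much the class of reliable aggregators grows when the degree is bounded or all coefficients are non-negative. Nonlinear aggregation rules are another natural direction.

## Appendix

### A. Connection to Integrability

For type I, the map $r\mapsto[Wr]^+$ is a gradient, and our convergence proof is the potential argument of [2], [5]. For type II it need not be a gradient, but in the plane an integrating factor is available.

With three pools, Lemma 3 exploits the lack of integrability. Two pools disobey, while the reviews of an obedient third pool move their ratings around a loop. That non-integrable rules can cycle is known from [6]. The additional task here is to sustain such a loop for every aggregator in question, using only monotone latencies and a strictly obedient signal.

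### B. Connection to Inverse M-Matrices

The matrices $V$ in Lemma 2 are inverse M-matrices, which are the kernels of finite potential theory [10]. Characterizations of them by inner products similar to (S) appear in [11]. We claim no novelty for that link, and prove the version needed here, which allows singular $W$.

### C. Proof of Lemma 1

Take $y\in Y(\theta)$ and $y'\in Y(\theta')$. Write $f,f'$ for the corresponding state-dependent flows and $\ell,\ell'$ for their latencies. Let $\kappa>0$ be a common Lipschitz constant of the latency functions. Then

$$\mathbb E|\ell-\ell'|^2\le\kappa\,\mathbb E[(\ell-\ell')\cdot(f-f')]\le\kappa\,\mathbb E[(\ell-\ell')\cdot D_\omega(\theta-\theta')].\tag{9}$$

The first inequality uses monotonicity. The second follows by adding (1) for $y$ and for $y'$.

Taking $\theta=\theta'$ gives $\ell=\ell'$. In general, the right side of (9) equals $-\kappa(F(\theta)-F(\theta'))\cdot(\theta-\theta')$. Since $|F(\theta)-F(\theta')|^2\le\max_\omega\|D_\omega\|^2\,\mathbb E|\ell-\ell'|^2$, (6) follows.

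Finally, $F_g(0)$ is the sum of the left sides of (2) with weights $P^g_{pq}$. ∎

### D. Proof of Lemma 2

Assume (S). Adding it for $v$ and $-v$ gives $v\cdot Wv\ge0$, so $W+W^T$ is positive semidefinite. If $Wz=0$ or $W^Tz=0$, then $z\cdot(W+W^T)z=0$, and hence $(W+W^T)z=0$. Thus $\ker W=\ker W^T$.

Group the rows of $W$ into $K$ classes of proportional rows. This gives $W=QX$, where $Q$ is a merging matrix and the rows $X_i$ are non-negative, non-zero and pairwise non-proportional.

Let $Wz=0$. Applying (S) to $v+tz$ for all real $t$ gives

$$0=z\cdot[Wv]^+=\sum_i(Q^Tz)_i\,[X_iv]^+\quad\text{for all }v.$$

The functions $[X_iv]^+$ have their kinks on distinct hyperplanes, so they are linearly independent. Hence $Q^Tz=0$. Conversely, $Q^Tz=0$ implies $W^Tz=0$ and thus $Wz=0$.

Since $Q$ is injective, $\ker X=\ker W=\ker Q^T$. Therefore $X=VQ^T$ with $V$ invertible. Each entry of $V$ is a positive multiple of an entry of $W$, so $V\ge0$.

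For any factorization $W=QVQ^T$ we have $v\cdot[Wv]^+=(Q^Tv)\cdot[VQ^Tv]^+$, and $Q^T$ is onto. So (S) for $W$ is equivalent to (S) for $V$. As above, it forces $V+V^T$ to be positive semidefinite. With $M=V^{-1}$, (S) for $V$ reads

$$[m]^+\cdot Mm\ge0\quad\text{for all }m.\tag{10}$$

Taking $m=e_i-te_j$ and $t\to\infty$ gives $M_{ij}\le0$ for $i\ne j$.

For the converse, $M+M^T=M(V+V^T)M^T$ is positive semidefinite, and

$$[m]^+\cdot Mm=[m]^+\cdot M[m]^+-[m]^+\cdot M[-m]^+.$$

The vectors $[m]^+$ and $[-m]^+$ have disjoint supports, so the last product involves only off-diagonal entries of $M$ and is non-positive. This proves (10). ∎

### E. Proof of Proposition 1

Divide the latencies and $r$ by $m_{\max}$, so that $m_{\max}=1$.

*Reduction to a differential equation.* By (3)–(5),

$$|\theta(k+1)-\hat\theta(k+1)|\le(1-\beta_{\min})|\theta(k)-\hat\theta(k)|+O(1/k),$$

so the forecast error tends to zero. The conditional mean of $u(k)$ given the past is therefore $F(\hat\theta(k))+o(1)=F(\theta(k))+o(1)$.

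We use the following standard result [12, Sections 4 and 5]. Let a bounded sequence satisfy

$$r(k+1)=r(k)+\frac{h(r(k))+\zeta(k)+o(1)}{k+1},$$

where $h$ is globally Lipschitz and the $\zeta(k)$ are bounded martingale differences. Then, almost surely, every limit point lies on a solution of $\dot r=h(r)$ that is defined for all $t\in\mathbb R$ and stays in the set of limit points.

Apply this to $h(r)=F(\min\{\mathbf 1,[Wr]^+\})-r$, where the truncation is inactive on $\mathcal B$. It suffices to show that $[Wr]^+\equiv0$ along every solution that stays in $\mathcal B$ for all real $t$.

Along such a solution, put

$$z=Q^Tr,\qquad\vartheta=[Vz]^+,\qquad F_0=Q^TF(0)\le0,\qquad\Delta=Q^TF(Q\vartheta)-F_0.$$

Then $[Wr]^+=Q\vartheta$. By (6), for some $c'>0$,

$$\dot z=F_0+\Delta-z,\qquad\vartheta\cdot\Delta\le-c'|\Delta|^2.\tag{11}$$

*Type I.* The function $U=\sum_iV_{ii}([z_i]^+)^2$ satisfies $\dot U=2\vartheta\cdot\dot z\le-2U$. Since $U$ is bounded as $t\to-\infty$, it vanishes identically.

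*Type II.* We have $4V_{12}V_{21}\le(V_{12}+V_{21})^2\le4V_{11}V_{22}$. If $\det V=0$, this forces $V_{12}=V_{21}$. Then $V=qq^T$ with $q>0$, and $W=(Qq)(Qq)^T$ is of type I.

So assume $\det V>0$. Then $M=V^{-1}$ has positive diagonal and non-positive off-diagonal entries, and $\vartheta\cdot z\ge0$ by (10). On the open sector $\Sigma=\{z:\vartheta\ne0\}$, define

$$p(z)=\vartheta+\varepsilon\mu\frac z{|z|},\qquad\mu=\min(\vartheta_1,\vartheta_2),\qquad\varepsilon=\min\{1,2c'/\|V\|\}.$$

The map $p$ is continuous, non-negative and positively homogeneous. Also

$$p\cdot z=\vartheta\cdot z+\varepsilon\mu|z|>0.$$

This is clear if $\mu>0$. If only $\vartheta_i$ is positive, it follows from $z_i\ge M_{ii}\vartheta_i>0$.

By (11) and $\mu\le\|V\||z|$,

$$p\cdot(F_0+\Delta)\le-c'|\Delta|^2+\varepsilon\mu|\Delta|\le\frac{\varepsilon^2\mu^2}{4c'}\le\frac{\varepsilon\mu|z|}2\le\frac{p\cdot z}2.$$

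Hence $p\cdot\dot z\le-\frac12p\cdot z$ on $\Sigma$.

Write $z=|z|\,\mathbf n(\phi)$ with $\mathbf n(\phi)=(\cos\phi,\sin\phi)$. Fix an angle $\phi_0$ in the sector and set

$$U(z)=|z|\exp\int_{\phi_0}^{\phi}\frac{p(\mathbf n(\psi))\cdot\mathbf n'(\psi)}{p(\mathbf n(\psi))\cdot\mathbf n(\psi)}\,d\psi .$$

Then $U>0$ on $\Sigma$, and

$$\frac d{dt}\log U=\frac{p\cdot\dot z}{p\cdot z}\le-\frac12.$$

Near each bounding ray of $\Sigma$ exactly one $\vartheta_i$ is positive. There the integrand is $(\log\mathbf n_i)'$, so $U$ is a constant multiple of $z_i$. Thus $U$ is bounded on bounded subsets of $\Sigma$.

The set $\{\vartheta=0\}$ is forward invariant, because there $m=Vz$ solves $\dot m=VF_0-m$ with $VF_0\le0$. So if $z(t_0)\in\Sigma$, then $z(t)\in\Sigma$ for all $t\le t_0$. But then $U(z(t))\to\infty$ as $t\to-\infty$, a contradiction.

In both cases $\theta(k)\to0$, and hence $\hat\theta(k)\to0$. By (9), the latencies approach their equilibrium values in every state. If the latency functions are strictly increasing, so do the flows. ∎

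### F. Proof of Lemma 3

**Case 1: (S) fails.** Choose $v$ with $v\cdot[Wv]^+<0$. There are $\gamma>0$ and a closed ball $\mathcal N$ around $v$ on which $v\cdot[Wr]^+\le-\gamma$. Let $\mathcal C$ be the concentric ball of half the radius, and let $H\equiv v$. Then (8) reads $\dot r=v-r$, so $(\mathcal C,\mathcal N)$ is a trap. For small $\varepsilon'>0$, the ridge map

$$\Psi(\theta)=v\,\min\{1,[-v\cdot\theta/\gamma]^+\}-\varepsilon'\mathbf 1$$

has the required properties.

**Case 2: (S) holds.** Write $W=QVQ^T$ as in Lemma 2, and let $M=V^{-1}$. Since $W$ is of neither type, $K\ge3$ and $M$ is not diagonal. Relabel so that $M_{13}<0$, and split the indices into $A=\{1,2\}$ and $I=\{3,\dots,K\}$. In Steps 1–4 we work in $\mathbb R^K$, with $V$ in place of $W$, and use the variables $m=Vr$ and $x=m_A$.

*Step 1: coordinates.* The vector $q=V\mathbf 1$ is positive and satisfies $M_{AA}q_A\ge\mathbf 1$. Hence $M_{11}q_1>|M_{12}|q_2$ and $M_{22}q_2>|M_{21}|q_1$, so $M_{AA}$ is invertible. Put

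$$b=-M_{AA}^{-1}M_{AI}\mathbf 1\ne0.$$

Choose $x^*\in(0,\infty)^2$ not parallel to $b$. Let $(d^*,d)$ be the basis dual to $(x^*,b)$, so that

$$d^*\cdot x^*=d\cdot b=1,\qquad d^*\cdot b=d\cdot x^*=0.$$

Write $M_{AA}^{-1}d=\alpha x^*+\kappa b$. Then $\alpha\ne0$. Otherwise $d=-\kappa M_{AI}\mathbf 1$ would be a non-zero vector with entries of one sign, which contradicts $d\cdot x^*=0$.

Define coordinates $(s,z)$ by $x=(1+\alpha z)x^*+sb$, so that $s=d\cdot x$. Let $\mathcal D_t=\{x:s^2+z^2\le t^2\}$, and fix $\rho>0$ with $\mathcal D_{4\rho}\subset(0,\infty)^2$.

*Step 2: the map $H$.* Put

$$a_\pm=\pm d-\tfrac\rho2d^*,\qquad\chi(x)=[a_+\cdot x]^++[a_-\cdot x]^+.$$

For parameters $R,\Gamma>0$, define

$$H_A(x)=-\Gamma d\,(d\cdot x)-R\sum_\pm a_\pm[a_\pm\cdot x]^+,$$

$$h(x)=\Gamma\big(\kappa s+z+s(\rho^2-s^2-z^2)\big).$$

Note that $H_A$ is a ridge map on $\mathbb R^2$, that $H_A(0)=0$, and that $x^*\cdot H_A=\frac{R\rho}2\chi$.

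Let $H(\theta)$ depend only on $\theta_A$, through

$$H=M\begin{pmatrix}M_{AA}^{-1}H_A+bh\\ h\mathbf 1\end{pmatrix}.$$

By the definition of $b$, the first two components of $H$ are indeed $H_A$. While $x>0$, equation (8) becomes

$$\dot x=M_{AA}^{-1}H_A(x)+bh(x)-x,\qquad\dot m_I=h(x)\mathbf 1-m_I.\tag{12}$$

In the coordinates $(s,z)$ and the fast time $\tau=\Gamma t$, the first equation is

$$s'=z+s(\rho^2-s^2-z^2),\qquad z'=-s,\tag{13}$$

plus $1/\Gamma$ times a Lipschitz function of $x$ that depends on $R$ but not on $\Gamma$.

Along (13),

$$(s^2+z^2)'=2s^2(\rho^2-s^2-z^2),$$

and $s$ cannot vanish on a time interval away from the origin. Hence solutions starting in the annulus $\mathcal A=\{\rho^2/4\le s^2+z^2\le4\rho^2\}$ lie in its interior at all positive times. By LaSalle's principle they converge to the circle of radius $\rho$. This circle is a periodic orbit through $(s,z)=(\rho,0)$, where $\chi>0$.

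By compactness of $\mathcal A$, there are therefore $\tau_0,c_0>0$ such that

$$\int_0^{\tau_0}\chi\,d\tau\ge2c_0\tau_0$$

along every solution of (13) from $\mathcal A$. These constants do not depend on $R$ or $\Gamma$.

By continuous dependence, for each $R$ and all large $\Gamma$ we have $T:=\tau_0/\Gamma\le1$, and every solution of (12) with $x(0)\in\mathcal A$ satisfies

$$x([0,T])\subset\mathcal D_{3\rho},\qquad x(T)\in\operatorname{int}\mathcal A,\qquad\int_0^T\chi\,dt\ge c_0T.\tag{14}$$

*Step 3: the trap.* Define

$$\xi=x^*\cdot r_A=x^*\cdot M_{AA}x-v\cdot m_I,\qquad v=-M_{AI}^Tx^*.$$

Here $v\ge0$ and $v\ne0$. By (8),

$$\dot\xi=\tfrac{R\rho}2\chi(x)-\xi.\tag{15}$$

Choose the constants in the following order.

1. Take $\xi_0>0$ so large that $m_I\le-\mathbf 1$ whenever $x\in\mathcal D_{3\rho}$, $\xi\ge\xi_0/3$, and $|m_i-m_j|\le1$ for all $i,j\in I$.
2. Take $R$ with $R\rho c_0>4\xi_0$.
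3. Take $\xi_1$ larger than both $\xi_0$ and $\frac{R\rho}2\max_{\mathcal D_{3\rho}}\chi$.
4. Take $\Gamma$ so large that $T\le1$ and (14) holds.

Let

$$\mathcal C=\{x\in\mathcal A,\ \ \xi_0\le\xi\le\xi_1,\ \ |m_i-m_j|\le1\text{ for }i,j\in I\}.$$

This set is compact and non-empty, because $x$, $\xi$ and the differences $m_i-m_3$ for $i>3$ are linear coordinates on $\mathbb R^K$.

Consider a solution from $\mathcal C$. By (12), the differences $m_i-m_j$ for $i,j\in I$ decay like $e^{-t}$. By (14) and (15), $\xi(t)\ge e^{-t}\xi_0\ge\xi_0/3$ on $[0,T]$, and

$$\xi_1>\xi(T)\ge e^{-T}\big(\xi_0+\tfrac{R\rho}2c_0T\big)>e^{-T}(1+2T)\xi_0\ge\xi_0.$$

So the solution ends in $\operatorname{int}\mathcal C$, and it satisfies $m_I\le-\mathbf 1$ throughout.

The points visited during $[0,T]$ form a compact set. Let $\mathcal N$ be a compact neighborhood of this set within $\{x\in\mathcal D_{4\rho},\ m_I\le-\frac12\mathbf 1\}$. On $\mathcal N$ we have $[m]^+=(x,0)\ne0$. Thus $(\mathcal C,\mathcal N)$ is a trap.

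*Step 4: approximation by ridge maps.* Padding the directions $d$ and $a_\pm$ with zeros represents $(H_A,0)$ exactly.

For $i\in I$, consider the continuous function on $\mathcal D_{4\rho}\cup\{0\}$ that equals $H_i$ on $\mathcal D_{4\rho}$ and vanishes at $x=0$. Every continuous function on a compact subset of $\mathbb R^2$ is a uniform limit of finite sums of terms $\sigma[p\cdot x+t]^+$, with $\sigma=\pm1$, $p\in\mathbb R^2$ and $t\in\mathbb R$ [13].

To each such term associate the direction $a=(\eta p,0)-\sigma e_i$ and the profile $\varphi(\cdot)=[\,\cdot/\eta+t]^+$, where $\eta>0$. At $\theta=(x,0)$,

$$-a\,\varphi(a\cdot\theta)=\big(\sigma e_i-(\eta p,0)\big)[p\cdot x+t]^+.$$

As $\eta\to0$, this tends to $\sigma[p\cdot x+t]^+e_i$ uniformly on bounded sets.

Summing these terms gives ridge maps that are arbitrarily close to $H$ on $\mathcal D_{4\rho}\times\{0\}$ and arbitrarily close to $0$ at the origin. Subtracting a small multiple of $\mathbf 1$, which is a ridge term with constant profile, makes $\Psi(0)<0$. All profiles used in this case are convex.

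*Step 5: return to $\mathbb R^G$.* Let $\tilde Q=Q(Q^TQ)^{-1}$, which is again a merging matrix. Replace $H$ by $\theta\mapsto\tilde QH(\tilde Q^T\theta)$, and do the same for $\Psi$. The new $\Psi$ is a ridge map with $\Psi(0)<0$.

Write $r=\tilde Q\tilde r+r'$ with $\tilde r=Q^Tr$ and $r'\in\ker Q^T$. Then $[Wr]^+=Q[V\tilde r]^+$, the variable $\tilde r$ follows the system constructed above, and $\dot r'=-r'$. Taking the products of $\mathcal C$ and $\mathcal N$ with the closed balls of radius $1$ and $2$ in $\ker Q^T$ gives the required trap. ∎

### G. Proof of Lemma 4

Let $\kappa$ be both a bound and a Lipschitz constant for the vector field (8) on $\mathcal N$. By compactness there is $d>0$ such that every solution $X$ from $\mathcal C$ has two properties: the $d$-ball around $X(t)$ lies in $\mathcal N$ for all $t\le T$, and the $d$-ball around $X(T)$ lies in $\mathcal C$. Choose $\varepsilon\in(0,T)$ with

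$$\varepsilon(T+2+\kappa^2T)e^{\kappa T}+\kappa\varepsilon<d.$$

Suppose that $r(k_1)\in\mathcal C$ for some $k_1\ge k_0$, and let $X$ be the solution from $r(k_1)$. Put $t_k=\sum_{j=k_1}^{k-1}1/(j+1)$. Let $k_2>k_1$ be the last index with $t_{k_2}\le T$, and write $\Delta_k=|r(k)-X(t_k)|$.

If $k\le k_2$ and $r(k_1),\dots,r(k-1)\in\mathcal N$, then

$$\Delta_k\le\sum_{j=k_1}^{k-1}\frac{\kappa\Delta_j}{j+1}+\varepsilon T+2\varepsilon+\kappa^2\varepsilon T.$$

The last three terms account for $\gamma$, for $\zeta$, and for the discretization of $X$. The discrete Gronwall inequality gives $\Delta_k<d-\kappa\varepsilon$. By induction, $r(k)\in\mathcal N$ for $k_1\le k\le k_2$.

Since $|X(t_{k_2})-X(T)|\le\kappa\varepsilon$, we also have $r(k_2)\in\mathcal C$. Starting with $k_1=k_0$ and repeating the argument from $k_2$ proves the lemma. ∎

### H. Proof of Lemma 5

For $t>0$, replacing $(a_j,\varphi_j)$ by $(ta_j,\varphi_j(\cdot/t)/t)$ does not change the $j$-th term of (7). We may therefore assume that $|a_{jg}|<w_g/J$ for all $j,g$, and that the positive numbers $|a_j\cdot\mathbf 1|$ are distinct.

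*States and signal.* Let $n=2$ in (a) and $n=2J$ in (b), and put $\kappa=2J/n$. Group the links into pairs, and let every $P^g$ swap the two links of each pair. In each state, each pair carries an index $j\in[J]$ and an orientation that labels its links $+$ and $-$.

- In (a), the index and the orientation of the only pair are uniform and independent.
- In (b), the indices are assigned to the pairs by a uniform cyclic shift, and the orientations are fair and independent of each other and of the shift.

In both cases each link has each role $(j,\pm)$ with probability $1/(2J)$. The link with role $(j,\pm)$ is recommended to a mass $w_g/n\mp a_{jg}/2>0$ of group $g$.

If the B-agents split evenly over the links, the two flows in a pair with index $j$ are

$$f_j^\pm\pm a_j\cdot\theta,\qquad f_j^\pm=\frac1n\mp\frac{a_j\cdot\mathbf 1}2.$$

The pair contributes $-a_j(\ell_+-\ell_-)$ to $u$, where $\ell_\pm$ are its two latencies. The $2J$ numbers $f_j^\pm$ are distinct.

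*Latencies.* Define the continuous non-decreasing function

$$L_0(f)=\kappa\delta\sum_j\varphi_j\big((f-f_j^+)/\delta\big).$$

By regularity, its $j$-th summand varies only within distance $O(\delta)$ of $f_j^+$. Hence, for small $\delta$ and $|\theta|\le\delta C_0$,

$$L_0(f_j^++a_j\cdot\theta)-L_0(f_j^+)=\kappa\delta\big(\varphi_j(a_j\cdot\theta/\delta)-\varphi_j(0)\big),$$

$$L_0(f_j^--a_j\cdot\theta)=L_0(f_j^-).$$

Given $\eta\in(0,1]$, choose a polynomial $L$ with $L'>0$ and $|L-L_0|\le\delta\eta$ on $[0,1]$. A Bernstein polynomial of $L_0$ plus a small linear term will do. Give the link with role $(j,\pm)$ the latency

$$c+L(f)-L(f_j^\pm)\pm\tfrac12\kappa\delta\varphi_j(0).$$

On $[0,1]$, all latencies differ from $c$ by at most $\delta$ times a constant that depends only on the terms of (7). This gives the bound $C_1$. Choose $c$ so that $\Lambda=\Lambda_0$. Then $c=\Lambda_0/n+O(\delta)$, and the latencies are positive for small $\delta$.

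*B-agents and regrets.* For any forecast, the even split gives all links the same expected latency, so it satisfies (1). By Lemma 1 and the strict monotonicity of $L$, every solution of (1) has the same link flows. Thus, for $|\theta|\le\delta C_0$, a pair with index $j$ satisfies

$$|\ell_+-\ell_--\kappa\delta\varphi_j(a_j\cdot\theta/\delta)|\le4\delta\eta.$$

Taking $\eta$ small proves the estimates in (a) and (b).

*Obedience.* At $\theta=0$, the latency of role $(j,\pm)$ is exactly $c\pm\frac12\kappa\delta\varphi_j(0)$. So for every link $i$ and group $g$,

$$\mathbb E\big[\pi^g_{\omega,i}(\ell_{\omega,i}-c)\big]=\frac{\kappa\delta}{4J}\Psi_g(0)<0.\tag{16}$$

If $i'$ is the partner of $i$, then $\ell_{\omega,i'}-c=-(\ell_{\omega,i}-c)$, and the left side of (2) is twice (16). If $i'$ lies in another pair, its orientation is fair and independent of $\pi^g_{\omega,i}$ and of the shift, so the left side of (2) equals (16). The signal is therefore strictly obedient. ∎

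### I. Proof of Theorem 1

Sufficiency is Proposition 1. Let $W$ be of neither type. Take $H$ and $(\mathcal C,\mathcal N)$ from Lemma 3, and $\varepsilon$ from Lemma 4. Choose a regular ridge map $\Psi$ with $\Psi(0)<0$ that is within $\varepsilon/2$ of $H$ on $\{[Wr]^+:r\in\mathcal N\}$. Fix $r^\circ\in\operatorname{int}\mathcal C$ with $r^\circ\cdot\mathbf 1\ne0$.

We apply Lemma 5 with $1/\Lambda_0$ equal to the prescribed ratio. Write $\bar r=r/\delta$, so that $\theta/\delta=[W\bar r]^+$. It suffices to show that $\bar r(k)\in\mathcal N$ for all large $k$ on the asserted events.

*(a)* Append to $\Psi$ two cancelling constant terms, equal to $r^\circ/J$ and $-r^\circ/J$, where $J$ is the new number of terms. Give the first of them the index $1$. Use Lemma 5(a) with

$$C_0=\|W\|\max\{C_1+1,\ \max_{\mathcal N}|r|\}$$

and with a tolerance $\varepsilon'\le\varepsilon/2$ so small that the $2\varepsilon'$-ball around $r^\circ$ lies in $\mathcal C$.

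From any initial condition, $|\bar r(k)|\le|\bar r(1)|/k+C_1$. Hence $|\theta(k)|\le\delta C_0$ after a deterministic number of rounds. From then on, state $(1,+)$ gives $|\bar u-r^\circ|\le\varepsilon'$. So, for large $k_0$, the event

$$\omega(1)=\dots=\omega(k_0-1)=(1,+)$$

implies $\bar r(k_0)\in\mathcal C$. This event has positive probability.

Let $\zeta(k)$ be $\bar u_{\omega(k)}(\theta(k))$ minus its conditional mean given the past. That mean is within $\varepsilon$ of $H([W\bar r(k)]^+)$ whenever $\bar r(k)\in\mathcal N$. By Doob's maximal inequality, conditionally on the first $k_0-1$ states,

$$\Pr\Big(\sup_{k\ge k_0}\Big|\sum_{j=k_0}^k\frac{\zeta(j)}{j+1}\Big|>\varepsilon\Big)\le\frac{4C_1^2}{k_0\varepsilon^2}.$$

This is less than one for large $k_0$, and Lemma 4 proves (a).

*(b)* Fix $k_0\ge1/\varepsilon$. Use Lemma 5(b) with tolerance $\varepsilon/2$ and $C_0=\|W\|\max_{\mathcal N}|r|$. The sequence $S(k)=k\bar r(k)$ is deterministic:

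$$S(k+1)=S(k)+\bar u\big(\delta[WS(k)/k]^+\big).$$

Extend this recursion to $\mathbb R^G$ by truncating the argument of $\bar u$ at $\mathbf 1$. Each step is then the identity plus a continuous map bounded by $C_1$, so it is onto by Brouwer's fixed point theorem. Hence some $S(1)$ leads to $S(k_0)=k_0r^\circ$, and it satisfies

$$|S(1)|\le k_0(|r^\circ|+C_1).$$

This bound does not depend on $\delta$. For small $\delta$, the point $r(1)=\delta S(1)$ is therefore interior to $\mathcal B$, where the truncation is inactive. By continuity, $\bar r(k_0)\in\mathcal C$ for all nearby initial conditions. Lemma 4 with $\zeta=0$ proves (b).

Finally, suppose that the total flows approach the equilibrium flows. Then $u(k)$ differs by $o(1)$ from an i.i.d. sequence with mean $F(0)\le0$. Outside a null set this gives $r(k)\to F(0)$, and hence $\theta(k)\to0$. This is impossible on the events in (a) and (b). ∎

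### J. Proof of Theorem 2

Assume (S), and let $\theta$ be a rest point under an obedient signal. Applying (S) to $v=F(\theta)$ and then using (6) gives

$$0\le\theta\cdot F(\theta)\le\theta\cdot F(0)-c|F(\theta)-F(0)|^2.$$

Since $\theta\cdot F(0)\le0$, we get $F(\theta)=F(0)\le0$, and so $\theta=0$.

If (S) fails, use Case 1 of Appendix F and Lemma 5(b), with total approximation error smaller than the radius of $\mathcal C$. In this instance $F=\delta\bar u$. The continuous map $\bar r\mapsto\bar u(\delta[W\bar r]^+)$ sends the ball $\mathcal C$ into itself, so it has a fixed point $\bar r$. Then $\delta[W\bar r]^+$ is a non-zero rest point.

For the last assertion, suppose that $\theta(k)\to\theta_\infty$. As in Appendix E, the conditional mean of $u(k)$ tends to $F(\theta_\infty)$. Outside a null set, the strong law for bounded martingale differences gives $r(k)\to F(\theta_\infty)$. Thus $\theta_\infty$ is a rest point. Under (S) it must be $0$, which contradicts $\liminf_k|\theta(k)|>0$. ∎

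### K. Proof of Proposition 2

Use Case 2 of Appendix F with $Q$ the identity and $V=W_\lambda$. Choose $x^*$ and $\rho$ so that $\mathcal D_{4\rho}\subset(1-\eta,1)^2$. On $\mathcal N$ the truncation is then inactive, and $\theta_1,\theta_2>1-\eta$.

Take $\Psi$ from Step 4, whose profiles are convex, and append the two constant terms of Appendix I(a). Use the two-link states and signal of Appendix H. In a state with index $j$, set

$$\ell_+(f)=c+p_j(f),\qquad\ell_-(f)=c+\varepsilon'(f-f_j^-).$$

Here $p_j$ is a convex, strictly increasing polynomial within $\varepsilon'$ of $J\varphi_j(f-f_j^+)$ on $[0,1]$. It exists because Bernstein approximation preserves monotonicity and convexity. The constant $c$ is large enough to make all latencies positive.

The B-agents again split evenly. The regret in state $(j,\pm)$ is

$$-Ja_j\varphi_j(a_j\cdot\theta)+O(\varepsilon'),$$

uniformly on $[0,1]^G$. By symmetry, each left side of (2) equals $\frac12\Psi_g(0)+O(\varepsilon')$, which is negative for small $\varepsilon'$. The argument of Appendix I(a), with $\delta=1$, shows that from every initial condition, with positive probability, $r(k)\in\mathcal N$ for all large $k$. ∎
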